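# A Short Convergence Proof for a Modified Polak–Ribière–Polyak Algorithm for Nonsmooth Convex Programs, with a Counterexample for Full Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Wei and Li proposed a modified Polak–Ribière–Polyak (PRP) algorithm for nonsmooth convex minimization. It uses an inexact Moreau–Yosida regularization and a nonmonotone line search with averaging parameter $\rho\in[0,1]$. Their main theorem asserts that the gradients of the regularization tend to zero and that every accumulation point is optimal. We give a short, self-contained proof for all $\rho<1$, assuming only that the regularization is bounded below and that the evaluation errors tend to zero. The proof examines one fixed trial step and needs no Taylor expansion, Lipschitz estimate or lower bound on the step sizes. For $\rho=1$, it shows that a subsequence of the gradients tends to zero, and it gives the full conclusion when the iterates are bounded. A counterexample shows that for $\rho=1$, with zero stopping tolerance and unbounded iterates, both conclusions can fail under all the original hypotheses.

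**Key Words.** Nonsmooth convex optimization; Conjugate gradient method; Nonmonotone line search; Global convergence.

**MSC subject classifications.** 90C25, 90C52, 65K05.

## 1. Introduction

We are concerned with the problem

$$(P)\qquad \min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ is convex but need not be differentiable. Conjugate gradient methods can be applied to (P) through the Moreau–Yosida regularization $F$ of $f$. Its value and its gradient $g$ are then computed from a subproblem, solved to accuracy $\varepsilon_k$ at iteration $k$.

The method of Yuan, Wei and Li [12] is of this kind. It combines the three-term PRP direction of Zhang, Zhou and Li [14], the secant vector of Wei, Li and Qi [11], and the line search of Zhang and Hager [13] with a parameter $\rho\in[0,1]$. Write its iteration as $x_{k+1}=x_k+\alpha_kd_k$. Theorem 4.1 of [12] assumes that $F$ is bounded below, that $\varepsilon_k\to0$, and that

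$$\sup_k\ \max_{x\in[x_k,x_{k+1}]}\|g(x)\|<\infty,\qquad \varepsilon_k=o(\alpha_k^2\|d_k\|^2). \tag{1.2}$$

Its conclusion is that

$$\lim_{k\to\infty}\|g(x_k)\|=0\quad\text{and every accumulation point of }\{x_k\}\text{ solves (P).} \tag{1.3}$$

The argument in [12] expands $F$ to second order, estimates the effect of the gradient error on the line search, and uses (1.2) to bound $\alpha_k$ away from zero. A second argument, by contradiction, then treats the gradients. Jauny and Kumar [8] recently analyzed a related Wolfe-type method along the same lines, using Lipschitz continuity of $g$ and $\varepsilon_k=o(\|d_k\|^2)$. For exact evaluations, averaged line searches are studied in [4, 7, 10, 13].

Our proof starts from a different point: an approximate solution of the subproblem already gives an exact quadratic upper bound for $F$. Evaluating this bound at one fixed trial step estimates the approximate gradient directly. This removes the step-size analysis and both hypotheses in (1.2). Assuming only that $F$ is bounded below and $\varepsilon_k\to0$, we obtain the following for infinite runs.

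(i) If $\rho<1$, then (1.3) holds.

(ii) If $\rho=1$, then $\liminf_k\|g(x_k)\|=0$, and (1.3) holds when $\{x_k\}$ is bounded.

(iii) For every $\rho\in[0,1]$, the stopping tolerance of an infinite run must be zero.

The algorithm in [12] is printed with a positive stopping tolerance. By (iii), the literal theorem therefore holds vacuously for every $\rho$, and its meaningful reading has tolerance zero. On that reading, (ii) is weaker than the assertion of [12], and it has to be: **the unrestricted assertion for $\rho=1$ is false**, as we show by an example satisfying (1.2). The gap is at (4.7) of [12], where the statement assumed for contradiction negates only a zero lower limit.

Several ingredients are known. The upper bound underlies the inexact-oracle treatment of the Moreau–Yosida regularization by Devolder, Glineur and Nesterov [5]. Fixed step thresholds, and the distinction between iterations where the error does or does not dominate, appear in work on noisy line searches [2, 3, 9]. The treatment of the averages follows [13] (see also [4]), where a limit for $\rho<1$ is already distinguished from a lower limit for $\rho=1$. Our contributions are the reduction of the theorem to the single estimate of Lemma 4.1, and the counterexample.

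Section 2 records the convex analysis we use, and Section 3 states the method. Section 4 contains the convergence proof. Section 5 gives the counterexample, on which that proof does not depend, and Section 6 concludes. All norms are Euclidean.

## 2. Elements of convex analysis

Fix $\lambda>0$ and put

$$\theta(z,x)=f(z)+\frac1{2\lambda}\|z-x\|^2,\qquad F(x)=\min_z\theta(z,x).$$

The function $\theta(\cdot,x)$ is strongly convex with modulus $1/\lambda$, so it has a unique minimizer $p(x)$. Set $g(x)=(x-p(x))/\lambda$. It is classical that $F$ is convex with gradient $g$, although Section 4 does not use this.

For $\varepsilon>0$, let $p^\alpha(x,\varepsilon)$ be any point satisfying

$$F^\alpha(x,\varepsilon):=\theta(p^\alpha(x,\varepsilon),x)\le F(x)+\varepsilon .$$

Equivalently,

$$F^\alpha(x,\varepsilon)\le\theta(z,x)+\varepsilon\qquad\text{for all }z\in\mathbb R^n. \tag{2.1}$$

Given $x_k$ and $\varepsilon_k$, we abbreviate

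$$p_k=p^\alpha(x_k,\varepsilon_k),\qquad F_k=\theta(p_k,x_k),\qquad g_k=(x_k-p_k)/\lambda .$$

Thus $g_k$ is the computed gradient and $g(x_k)$ is the exact one. The next fact is standard (cf. [6]).

**Proposition 2.1.** *If $\varepsilon_k\to0$ and $g_k\to0$, then (1.3) holds.*

*Proof.* Strong convexity gives

$$\frac\lambda2\|g_k-g(x_k)\|^2=\frac1{2\lambda}\|p_k-p(x_k)\|^2\le F_k-F(x_k)\le\varepsilon_k,$$

so $g(x_k)\to0$. The optimality condition for $p(x_k)$ is $g(x_k)\in\partial f(p(x_k))$, that is,

$$f(z)\ge f(p(x_k))+g(x_k)^T(z-p(x_k))\qquad\text{for all }z.$$

If $x_k\to x^*$ along a subsequence, then $p(x_k)=x_k-\lambda g(x_k)\to x^*$ along it. Since $f$ is continuous, $f(z)\ge f(x^*)$ for all $z$. $\square$

## 3. The Modified PRP Method

The directions of [12] are $d_0=-g_0$, $d_1=-g_1$ and, for $k\ge1$,

$$d_{k+1}=-g_{k+1}+h_{k+1},\qquad h_{k+1}=\frac{(g_{k+1}^Ty_k^*)\,d_k-(g_{k+1}^Td_k)\,y_k^*}{\max\{2c\|d_k\|\|y_k^*\|,\ \|g_k\|^2\}}. \tag{3.1}$$

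Here $c>0$, $s_k=x_{k+1}-x_k$, and

$$y_k^*=g_{k+1}-g_k+\gamma_k^*s_k,\qquad \gamma_k^*=\frac{(g_{k+1}+g_k)^Ts_k+2(F_k-F_{k+1})}{\|s_k\|^2}.$$

**Algorithm 1** ([12]).

Step 0. Fix $x_0\in\mathbb R^n$, $\varepsilon_0,\sigma\in(0,1)$, $c,s,\lambda>0$, $\rho\in[0,1]$ and a tolerance $\epsilon\in[0,1)$. Set $E_0=1$, $J_0=F_0$ and $k=0$.

Step 1. Stop if $g_k=0$ or $\|g_k\|<\epsilon$. Otherwise form $d_k$ as above.

Step 2. Pick $\varepsilon_{k+1}\in(0,\varepsilon_k)$. Let $\alpha_k$ be the first $t$ in the list $s,s/2,s/4,\dots$ for which

$$F^\alpha(x_k+td_k,\varepsilon_{k+1})\le J_k+\sigma t\,g_k^Td_k. \tag{3.2}$$

Step 3. Set $x_{k+1}=x_k+\alpha_kd_k$ and

$$E_{k+1}=\rho E_k+1,\qquad J_{k+1}=\frac{\rho E_kJ_k+F_{k+1}}{E_{k+1}}. \tag{3.3}$$

Step 4. Increase $k$ by one and return to Step 1.

We need only the following property of the directions, which is essentially Lemma 3.1 of [12].

**Lemma 3.1. (Sufficient Descent Property)** *For every $k$,*

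$$g_k^Td_k=-\|g_k\|^2,\qquad \|d_k\|^2\le(1+c^{-2})\|g_k\|^2. \tag{3.4}$$

*Proof.* This is clear for $k=0,1$. The numerator in (3.1) is orthogonal to $g_{k+1}$ and has norm at most $2\|g_{k+1}\|\|d_k\|\|y_k^*\|$. Hence $h_{k+1}\perp g_{k+1}$ and $\|h_{k+1}\|\le\|g_{k+1}\|/c$, which gives both claims. $\square$

## 4. Convergence Analysis

In this section we consider an infinite run of Algorithm 1 under the following conditions.

**Assumption A.** (i) $\inf F>-\infty$. (ii) $\varepsilon_k\to0$.

Put $\delta_k=J_k-F_{k+1}$. By (3.2)–(3.4),

$$\delta_k\ge\sigma\alpha_k\|g_k\|^2\ge0,\qquad J_{k+1}=J_k-\frac{\delta_k}{E_{k+1}}. \tag{4.1}$$

Since $E_{k+1}\ge1$, we get $F_{k+1}\le J_{k+1}\le J_k$. Together with $J_0=F_0$, this shows that $J_k\ge F_k\ge\inf F$ for all $k$ and that $\{J_k\}$ converges.

Fix one trial step $\tau\in\{s,s/2,s/4,\dots\}$ with $\tau(1+c^{-2})\le(1-\sigma)\lambda$.

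**Lemma 4.1.** *For every $k$,*

$$\tau\|g_k\|^2\le\max\Big\{\frac{\delta_k}{\sigma},\ \frac{2\varepsilon_{k+1}}{1-\sigma}\Big\}. \tag{4.2}$$

*Proof.* If $\alpha_k\ge\tau$, this follows from (4.1). Otherwise $\tau$ was tried and rejected. Apply (2.1) with $z=p_k$ and expand the square:

$$\begin{aligned}
J_k-\sigma\tau\|g_k\|^2&<F^\alpha(x_k+\tau d_k,\varepsilon_{k+1})\le\theta(p_k,x_k+\tau d_k)+\varepsilon_{k+1}\\
&=F_k+\tau g_k^Td_k+\frac{\tau^2}{2\lambda}\|d_k\|^2+\varepsilon_{k+1}\\
&\le J_k-\frac{1+\sigma}{2}\,\tau\|g_k\|^2+\varepsilon_{k+1}.
\end{aligned}$$

The last line uses $F_k\le J_k$, (3.4) and the choice of $\tau$. Thus $(1-\sigma)\tau\|g_k\|^2<2\varepsilon_{k+1}$. $\square$

**Theorem 4.1. (Global Convergence)** *If Assumption A holds and $\rho<1$, then (1.3) holds.*

*Proof.* We have $E_{k+1}\le1/(1-\rho)$ and $\{J_k\}$ converges, so $\delta_k=E_{k+1}(J_k-J_{k+1})\to0$. Then $g_k\to0$ by (4.2), and Proposition 2.1 applies. $\square$

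The same estimate handles the endpoint.

**Theorem 4.2. (Full Averaging)** *If Assumption A holds and $\rho=1$, then $\liminf_k\|g_k\|=\liminf_k\|g(x_k)\|=0$. If $\{x_k\}$ is also bounded, then (1.3) holds.*

*Proof.* Now $E_{k+1}=k+2$, so $\sum_k\delta_k/(k+2)<\infty$ by (4.1). Hence $\delta_k\to0$ along an infinite index set $K$. By (4.2) and Proposition 2.1, both $g_k$ and $g(x_k)$ tend to zero along $K$.

If $\{x_k\}$ is bounded, shrink $K$ so that $x_k\to x^*$ along $K$. Then $x^*$ is optimal by Proposition 2.1, and $x_{k+1}\to x^*$ along $K$ by (3.4) and $\alpha_k\le s$. By (2.1),

$$J_k=\delta_k+F_{k+1}\le\delta_k+\theta(x^*,x_{k+1})+\varepsilon_{k+1}\to f(x^*)\qquad(k\in K).$$

Also $J_k\ge F_k\ge f(x^*)$ for all $k$, so the convergent sequence $\{J_k\}$ has limit $f(x^*)$. Therefore $0\le\delta_k\le J_k-f(x^*)\to0$ along the whole sequence. Now (4.2) and Proposition 2.1 give (1.3). $\square$

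**Remark i.** Both proofs give $\liminf_k\|g_k\|=0$. Thus, for every $\rho\in[0,1]$, no infinite run satisfies Assumption A when $\epsilon>0$.

**Remark ii.** An infinite run presupposes that each line search ends. This can be enforced in Step 2: the computation in Lemma 4.1 shows that $\tau$ passes (3.2) whenever $\varepsilon_{k+1}\le\frac12(1-\sigma)\tau\|g_k\|^2$.

## 5. A Counterexample for Full Averaging

We now show that boundedness cannot be omitted from Theorem 4.2, even under (1.2). Let

$$f(u,v,w)=\big(\sqrt{u^2+v^2}-v\big)^2+\tfrac12w^2. \tag{5.1}$$

The first term is the square of a nonnegative convex function, familiar from Duffin's duality-gap example. So $f$ is convex, nonnegative and positively homogeneous of degree two. It is $C^1$, and by homogeneity its Hessian is bounded off the axis $u=v=0$. Hence $\nabla f$ is Lipschitz continuous.

The gradient of $f$ becomes arbitrarily small far out on the level set $\{f=1\}$, a phenomenon studied in [1]. Our iterates spend most of their time there, which keeps $J_k$ high enough to allow rare returns to a fixed nonoptimal point.

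**Theorem 5.1.** *Let $f$ be given by (5.1), and let $\rho=\lambda=1$, $s=4$, $\sigma=1/25$ and $\epsilon=0$. There exist $c$, $x_0$, $\{\varepsilon_k\}$ and admissible points $p_k$ for which Algorithm 1 has an infinite run that satisfies Assumption A and (1.2), but violates both conclusions in (1.3).*

*Proof.* We prescribe the iterates and then choose the points $p_k$ that produce them. All $O(\cdot)$ constants are absolute. In particular, they do not depend on $c$, on $x_0$, or on the choices of $g_k$ below.

*The iterates.* For $k\ge1$ put $R_k=k^{1/5}$, $\eta_k=1/R_k$, and

$$t_k=\min\Big\{1,\ \inf_{m\ge1}\frac{|k-32^m|}{8^m}\Big\},\qquad b_k=\max\Big\{\sqrt{\eta_k},\ \frac{1-t_k}2\Big\},$$

where $m$ runs over the integers. We have $t_k=1$ outside the disjoint windows $|k-32^m|<8^m$. Since $8^m=(32^m)^{3/5}$,

$$|t_{k+1}-t_k|+|b_{k+1}-b_k|=O(\eta_k^3),\qquad \#\{i\le k:t_i<1\}=O(k^{3/5}). \tag{5.2}$$

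Define

$$a_k=t_k\Big(R_k,\frac{R_k^2-1}2,0\Big),\quad q_k=(0,0,(-1)^kb_k),\quad x_k=a_k+2q_k,\quad d_k=\frac{x_{k+1}-x_k}4 .$$

Direct calculation gives

$$f(a_k)=t_k^2,\qquad \nabla f(a_k)=\frac{4t_k}{R_k^2+1}(R_k,-1,0)=O(\eta_k).$$

By (5.2), $a_{k+1}-a_k=O(\eta_k)$ and $q_{k+1}+q_k=O(\eta_k^3)$. Hence

$$d_k=-q_k+O(\eta_k),\qquad \|s_k\|=4\|d_k\|\ge2b_k\ge2\sqrt{\eta_k}, \tag{5.3}$$

where the lower bound comes from the third coordinate.

*The approximate values.* Let $B_k$ be the closed ball with center $-d_k$ and radius $\eta_k$. Take any $g_k\in B_k$ and set $p_k=x_k-g_k$. Then $g_k=q_k+O(\eta_k)$ and $p_k=a_k+q_k+O(\eta_k)$.

At both $z=a_k+q_k$ and $z=p_k$, we have $\nabla_z\theta(z,x_k)=\nabla f(z)+z-x_k=O(\eta_k)$. At these two points, strong convexity gives

$$0\le\theta(z,x_k)-F(x_k)\le\tfrac12\|\nabla_z\theta(z,x_k)\|^2=O(\eta_k^2).$$

Since $\theta(a_k+q_k,x_k)=t_k^2+b_k^2$, there is an absolute constant $A>0$ such that

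$$F_k\le F(x_k)+A\eta_k^2,\qquad F_k=t_k^2+b_k^2+O(\eta_k^2). \tag{5.4}$$

So every such $p_k$ is admissible for $\varepsilon_k:=A\eta_k^2$.

*The direction formula.* Let $0\ne g_k\in B_k$ and $g_{k+1}\in B_{k+1}$. By (5.2)–(5.4),

$$\|\gamma_k^*s_k\|\le\|g_{k+1}+g_k\|+\frac{2|F_k-F_{k+1}|}{\|s_k\|}=O(\eta_k).$$

Thus $y_k^*=-2q_k+O(\eta_k)=2d_k+O(\eta_k)$. As $\eta_k=o(b_k)$, we have $\|g_{k+1}\|/\|y_k^*\|\to1/2$, uniformly in the choices made. The numerator in (3.1) does not change when $y_k^*$ is replaced by $y_k^*-2d_k$. Therefore, for large $k$,

$$\|h_{k+1}\|\le\frac{\|g_{k+1}\|\,\|y_k^*-2d_k\|}{c\,\|y_k^*\|}\le\frac Cc\,\eta_{k+1},$$

with $C$ absolute. After enlarging $C$, the final bound holds for all $k\ge1$, because $\|h_{k+1}\|\le\|g_{k+1}\|/c$ always. Fix $c\ge C$.

Set $g_1=-d_1$. Given $0\ne g_k\in B_k$, regard $F_{k+1}$, $y_k^*$ and $h_{k+1}$ as functions of $g_{k+1}$. The map $g_{k+1}\mapsto-d_{k+1}+h_{k+1}$ is continuous and sends $B_{k+1}$ into itself. By Brouwer's theorem it has a fixed point, which satisfies (3.1). This point is nonzero, since otherwise $d_{k+1}=0$. Induction defines all $g_k$ with $k\ge1$.

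*The line search.* The first trial step $s=4$ is accepted precisely when

$$F_{k+1}+\tfrac4{25}\|g_k\|^2\le J_k=\frac1{k+1}\sum_{i=0}^kF_i. \tag{5.5}$$

We have $\|g_k\|/b_{k+1}\to1$ and $b_{k+1}^2\le\eta_k+(1-t_{k+1})^2/4$. Also $t^2+(1-t)^2\le1$ on $[0,1]$. For large $k$, the left side of (5.5) is therefore at most

$$t_{k+1}^2+\tfrac65b_{k+1}^2+O(\eta_k^2)\le1+\tfrac65\eta_k+O(\eta_k^2).$$

Whatever $F_0\ge0$ is, (5.2) and (5.4) give

$$J_k\ge\frac1{k+1}\Big(k+\sum_{i=1}^k i^{-1/5}-O(k^{3/5})\Big)\ge1+\tfrac54\eta_k-O(\eta_k^2).$$

Since $5/4>6/5$, (5.5) holds for all $k\ge k_1$, with $k_1$ independent of $x_0$.

Now set $g_0=-d_0=(0,0,T)$, $x_0=x_1+4g_0$ and $p_0=x_0-g_0$. Then $F_0\ge T^2/2$, and so $J_k\ge T^2/(2k+2)$. For large $T$, (5.5) holds at $k=0$ because $4/25<1/2$. It also holds for $1\le k<k_1$, where its left side does not depend on $T$.

The point $p_0$ is admissible for $\varepsilon_0:=A+F_0>\varepsilon_1$. To obtain $\varepsilon_0<1$, multiply all vectors by a small $\kappa>0$ and all $\varepsilon_k$ by $\kappa^2$. By homogeneity this preserves every relation in Algorithm 1. We now have an infinite run with $\alpha_k=4$ for all $k$.

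*The hypotheses and conclusions.* Assumption A holds because $F\ge0$ and $\eta_k\to0$. By (5.3), $\varepsilon_k/(\alpha_k^2\|d_k\|^2)=O(\eta_k)\to0$. Since $f\ge0$, $F$ is convex and $F(x_k)\le J_0$ for all $k$, we have $\frac12\|g(x)\|^2\le F(x)\le J_0$ on each segment $[x_k,x_{k+1}]$. Thus (1.2) holds.

Finally, for $k=32^m$ with $m\ge2$ we have $t_k=0$ and $b_k=1/2$. At these indices

$$x_k=(0,0,\kappa),\qquad g(x_k)=(0,0,\kappa/2),\qquad f(x_k)=\kappa^2/2>0=\min f.$$

Both conclusions in (1.3) fail. $\square$

## 6. Conclusion

When $F$ is bounded below and $\varepsilon_k\to0$, global convergence of the modified PRP algorithm for $\rho<1$ follows from the single estimate (4.2). This covers the choices $\rho=0.5$ and $\varepsilon_k=(k+2)^{-2}$ used in the experiments of [12], with no need to verify (1.2).

For $\rho=1$, the same estimate gives the full conclusion for bounded iterates, and Theorem 5.1 shows that this restriction cannot simply be dropped. The example uses the algorithm's freedom to choose approximate proximal points. We do not know whether the failure can also occur with exact ones.
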